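# Statistical Inference for Self-Evolving Best-of-N Systems: From One Deployment to a Sharp Coverage Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-evolving language model router samples $N$ responses per question and is retrained on the best of them, so each deployment changes its training distribution. The confidence regions of Gao et al. (2026) for the stable point of this loop need order $\log n$ deployments of $n$ questions before their bias allowance is negligible. We determine what can be inferred from any fixed set of deployments. The answer depends on one number $R$, the smallest factor by which the stable router exceeds a weighted *harmonic* mean of the deployed routers. If $R<2$, we construct asymptotically exact confidence regions of diameter $O(n^{-1/2})$, uniformly in $N$. If $R>2$ and the loss is nondegenerate, the minimax error is $n^{-1/R}$ up to logarithmic factors. The upper bound holds for every $N$, and the lower bound once $N\ge\log^5 n$. In the routing experiment of Gao et al., which runs for 55 or 198 rounds, the first batch already supports asymptotically exact inference. In general two adaptive deployments suffice, and one does not.

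## 1 Introduction

A prediction is *performative* when acting on it changes the data that later predictions must fit (Perdomo et al., 2020). Deploying a parameter $\theta$ produces a distribution $\mathcal D(\theta)$, and retraining returns
$$G(\theta)=\arg\min_{\vartheta}\mathbb E_{Z\sim\mathcal D(\theta)}[\ell(Z;\vartheta)].$$
A fixed point $\theta_{\rm PS}$ of $G$ is a *performative stable point*.

Gao et al. (2026) obtain confidence regions for $\theta_{\rm PS}$ by running the retraining loop for $t$ rounds, covering the population iterate, and adding a bias allowance of order $\rho^t$ for a contraction factor $\rho$. The allowance falls below the sampling error after order $\log n$ rounds. They leave direct inference on $\theta_{\rm PS}$ open. Their application to self-evolving systems is a router that assigns each of $N$ candidates to a generation mode and learns from the winners. With $N=5$, they report regions after 55 rounds of repeated risk minimization (RRM) or 198 rounds of repeated gradient descent.

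The routing probabilities are known, so a logged batch can be reweighted to imitate another router. However, the importance weight is a product of $N$ ratios, and its variance is exponential in $N$. We therefore ask: *which deployments locate the stable point at the root-$n$ rate, however many candidates are sampled?*

**Our contributions.** We answer this question through a coverage index $R$, defined in Section 2.2.

1. **Exact inference when $R<2$.** We construct signed weights that are unbiased and bounded uniformly in $N$. They give a central limit theorem centered at $\theta_{\rm PS}$, with no policy perturbation or bias allowance (Section 3). This can succeed even when no single deployment permits root-$n$ estimation.

2. **The minimax exponent when $R>2$.** We construct a confidence ball of radius $n^{-1/R}$, up to logarithms, without knowing $R$. We prove a matching lower bound for all procedures near every nondegenerate instance (Section 4). The lower bound also covers data collected by the first rounds of RRM.

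3. **Two deployments are necessary and sufficient.** A pilot and one further deployment always give root-$n$ inference uniformly in $N$. The covariance equals that of averaged stochastic gradient descent, which redeploys after every sample.

The harmonic mean has no role in ordinary off-policy evaluation from fixed loggers, where pooled logs act like their arithmetic mean. Here a pooled log can have exactly the target's mode frequencies and still fail to permit root-$n$ estimation (Section 5).

### 1.1 Related Work

**Inference in performativity.** Li et al. (2025) and Gao et al. (2026) prove central limit theorems at fixed rounds, and Zhang et al. (2026) study their efficiency. Cutler et al. (2024) treat averaged stochastic gradient descent. Farina and Perdomo (2026) bound the deployments needed to find stable mixtures. Hardt (2026) recovers the stable point of an affine model from two retraining steps.

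**Off-policy evaluation.** The arithmetic mean of the logging policies underlies the estimators of Agarwal et al. (2017) and Kallus et al. (2021). For best-of-$N$ objectives, Bagirov et al. (2025) use product weights and linearize them near the logging policy. Schweisthal et al. (2026) study a different observation model, with one labeled response per prompt.

**Estimating the unseen.** This is the closest mathematical work. Our single-batch identity (3) is a binomial form of the estimator of Good and Toulmin (1956), in the multi-population version of Raghunathan et al. (2017). Polyanskiy and Wu (2019) prove the rate $n^{-1/\max(2,R)}$, up to logarithms, for predicting new species when one sample is enlarged by a factor $R$. The threshold 2 and the form of the exponent are therefore known for a single scalar sampling design. Extrapolating pass@$N$ from fewer attempts is studied in arXiv:2612.08876. We add the rule by which several designs combine, bounds for all bounded functions of the mode-wise best utilities that hold for every $N$, and inference on the stable point.

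**Proof techniques.** The construction in Section 3.1 borrows from complex interpolation of families of spaces (Coifman et al., 1982). The beta-binomial eigenvalues in Lemma A.2 are classical (Diaconis et al., 2008). Lee and Kennedy (2026) also assign an effective sample size to each Legendre coefficient of a binomial mixture.

## 2 Background and Setup

### 2.1 Best-of-N Routing

There are $K\ge2$ generation modes. A question is a pair $(X,Q)$. The features $X$ are observed, and $Q=(Q_1,\dots,Q_K)$ lists the unobserved utility distributions on $[0,1]$ of the modes. An *instance* $P$ is any law of $(X,Q)$.

A *router* $\pi$ assigns to each $x$ a probability vector $\pi(x)$ with entries at least $\xi>0$. Given a question, it draws $N$ independent candidates, each with mode $A_j\sim\pi(X)$ and utility $U_j\sim Q_{A_j}$. We observe $Z=(X,(A_j,U_j)_{j\le N})$. The data are $T$ independent batches. Batch $t$ contains $n$ independent observations $Z_{t,i}$ from a fixed, known router $\pi^t$.

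Let $J_a$ be the number of candidates in mode $a$. Let $M_a$ be their best utility, with $M_a=-1$ if $J_a=0$. For $u\in\mathcal U=\{-1\}\cup[0,1]$, put $p_a(u)=Q_a((u,1])$, and let $Y_a(u)$ count the candidates in mode $a$ with utility above $u$.

For $\lambda\in\mathbb C^K$, let $\mu_\lambda$ be the complex measure on $\mathcal U^K$ with distribution function
$$u\longmapsto\Bigl(1-\sum_a\lambda_ap_a(u_a)\Bigr)^N. \tag{1}$$
It is polynomial in $\lambda$. At $\lambda=\pi(X)$ it is the conditional law of $M=(M_1,\dots,M_K)$ given the question. For bounded $f$, write $V(\pi,f)=\mathbb E_\pi[f(X,M)]$.

### 2.2 Harmonic Coverage

For a probability vector $c=(c_1,\dots,c_T)$, define
$$H^c_a(x)=\Bigl(\sum_t\frac{c_t}{\pi^t_a(x)}\Bigr)^{-1},\qquad R(\pi,x)=\min_c\max_a\frac{\pi_a(x)}{H^c_a(x)},\qquad R(\pi)=\sup_xR(\pi,x). \tag{2}$$
Thus $R(\pi,x)$ is the value of the matrix game with payoffs $\pi_a(x)/\pi^t_a(x)$. It lies in $[1,1/\xi]$.

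### 2.3 Assumptions and Notation

**Assumption 2.1.**

(a) (Router) Each $\theta\in\mathbb R^d$ defines a router $\pi_\theta$. Its first two derivatives in $\theta$ are continuous and bounded by $L$.

(b) (Loss) $\ell(Z;\theta)=\ell_0(X,M;\theta)+\frac\tau2\|\theta\|^2$ with $\tau>0$. The function $\ell_0$ is convex in $\theta$, and its first three derivatives in $\theta$ are continuous and bounded by $L$.

(c) (Contraction) At the true instance, $G$ is $\rho$-Lipschitz with $\rho<1$.

Write $g=\nabla_\theta\ell_0$ and
$$S(\tilde\theta,\theta)=\tau\theta+V(\pi_{\tilde\theta},g(\cdot;\theta)),\qquad S(\theta)=S(\theta,\theta).$$
Then $\theta_{\rm PS}$ is the unique zero of $S$, and $G$ takes values in $\mathcal B(0,L/\tau)$. Lemma A.1 shows that (c) holds for all instances and all $N$ once $\tau$ is large.

After rescaling utilities, the experiment of Gao et al. has $K=2$, bounded features $\phi$, and slow-mode probability $\pi_{\theta,2}=0.1+0.8\,\sigma(\theta^\top\phi)$, where $\sigma$ is the logistic function. Its loss has
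$$g(x,M;\theta)=\mathbf 1\{M_1,M_2\ge0\}\,|M_2-M_1|\,\bigl(\sigma(\theta^\top\phi(x))-\mathbf 1\{M_2>M_1\}\bigr)\phi(x).$$
It satisfies (a) and (b), and they verify (c).

**Notation.** The norm of a measure is its total variation norm, and $|k|=\sum_ak_a$. The constant $C$ may change from line to line. It depends on $K,T,d,\xi,L,\tau,\rho$ and on fixed constants named in a statement. It never depends on $n$, $N$ or the instance.

## 3 Statistical Inference below the Threshold

### 3.1 Bounded Unbiased Weights

For $r\in\mathbb C^K$, give the $i$th best utility in mode $a$ the mass $r_a(1-r_a)^{i-1}$, and give the point $-1$ the mass $(1-r_a)^{J_a}$. Let $\widehat\mu_r$ be the product of these $K$ measures. Its distribution function is
$$\prod_a(1-r_a)^{Y_a(u_a)}=\prod_{j\le N}\bigl(1-r_{A_j}\mathbf 1\{U_j>u_{A_j}\}\bigr).$$
The candidates are conditionally independent, so (1) gives
$$\mathbb E_{\pi^t}[\widehat\mu_r\mid X,Q]=\mu_\lambda,\qquad\lambda_a=r_a\pi^t_a(X). \tag{3}$$
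The masses decay geometrically when $|1-r_a|<1$. For real $r_a$, this allows a mode's probability to nearly double.

To combine deployments we take $r$ complex. Fix $x$ and $c$. Let $d\omega$ be normalized length on the unit circle, and split the circle into arcs $I_t$ of length $c_t$. For $|z|<1$, set
$$\zeta_a(z)=\sum_t\frac{H^c_a}{\pi^t_a}\int_{I_t}\frac{\omega+z}{\omega-z}\,d\omega .$$
This function extends continuously to the interior of each arc. For an observation from batch $t$ and $\lambda\in\mathbb R^K$, define
$$W_t(Z;\lambda)=\operatorname{Re}\int_{I_t}\widehat\mu_{r(\omega)}\,d\omega,\qquad r_a(\omega)=\frac{\lambda_a}{\pi^t_a\,\zeta_a(\omega)} .$$
When $T=1$ we have $\zeta_a\equiv1$ and $W_1=\widehat\mu_{\lambda/\pi^1}$.

**Theorem 3.1.** For every $\lambda\in\mathbb R^K$,
$$\sum_t\mathbb E_{\pi^t}[W_t(Z;\lambda)\mid X=x,Q]=\mu_\lambda .$$
Fix $\bar R<2$. If $\xi\le\lambda_a\le\bar RH^c_a(x)$ for all $a$, then $W_t$ and its first two derivatives in $\lambda$ have norm at most $C$, for every $Z$ and $N$.

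In particular, if $R(\pi)\le\bar R$ and $|f|\le1$, then $V(\pi,f)$ has an unbiased estimator with variance at most $C/n$.

### 3.2 Central Limit Theorem for the Performative Stable Point

Choose measurable weights $c(x)$ and a closed ball $\Theta_0$. Define
$$F_t(Z;\tilde\theta,\theta)=\int g(X,u;\theta)\,W_t(Z;\pi_{\tilde\theta}(X))(du),\qquad \widehat S(\tilde\theta,\theta)=\tau\theta+\frac1n\sum_{t,i}F_t(Z_{t,i};\tilde\theta,\theta).$$
Write $\widehat S(\theta)=\widehat S(\theta,\theta)$, and let $\widehat\theta$ minimize $\|\widehat S(\theta)\|$ over $\Theta_0$. Put
$$\Omega=\sum_t\operatorname{Cov}_{\pi^t}\bigl(F_t(Z;\theta_{\rm PS},\theta_{\rm PS})\bigr),\qquad \Sigma=\nabla S(\theta_{\rm PS})^{-1}\,\Omega\,\nabla S(\theta_{\rm PS})^{-\top}.$$
Let $\widehat\Sigma$ use $\nabla\widehat S(\widehat\theta)$ and the sample covariances at $\widehat\theta$.

**Theorem 3.2 (Central limit theorem).** Suppose Assumption 2.1 holds and:

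- $\Theta_0$ has fixed radius, and $\theta_{\rm PS}$ lies in the concentric ball of half that radius;
- $\pi_\theta(x)\le\bar RH^{c(x)}(x)$ entrywise for all $x$ and $\theta\in\Theta_0$, with $\bar R<2$ fixed.

Then $\widehat\theta-\theta_{\rm PS}=O_P(n^{-1/2})$. If the eigenvalues of $\Omega$ are also bounded away from zero, then
$$\sqrt n\,\widehat\Sigma^{-1/2}(\widehat\theta-\theta_{\rm PS})\xrightarrow{d}\mathcal N(0,I_d).$$
The instance, the logged routers, the weights, the center of $\Theta_0$ and $N$ may all vary with $n$.

The region $\{\theta:n(\widehat\theta-\theta)^\top\widehat\Sigma^{-1}(\widehat\theta-\theta)\le\chi^2_{d,1-\alpha}\}$ therefore has limiting coverage exactly $1-\alpha$, uniformly in $N$.

**Corollary 3.3 (One deployment).** Under Assumption 2.1, let $K=2$, $T=1$ and $\pi^1\equiv(1/2,1/2)$. Then Theorem 3.2 applies with $\Theta_0=\mathcal B(0,2L/\tau)$, and $\|W_1\|\le(1-\xi)/\xi$. For any $\theta_0\in\Theta_0$, the same batch gives estimates of the RRM iterates $\theta_{t+1}=G(\theta_t)$ with
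$$\sup_{t\ge0}\|\widehat\theta_t-\theta_t\|=O_P(n^{-1/2}).$$

## 4 Statistical Inference above the Threshold

### 4.1 Minimax Evaluation of a Router

The lower bounds require an interaction between the modes. We measure it by
$$\Delta f(x)=\sum_{u\in\{0,1\}^K}(-1)^{|u|}f(x,u).$$
The best-of-$N$ utility $f=\max_aM_a$ has $\Delta f=-1$. The loss of Gao et al. has $\Delta g(x;\theta)=(1-2\sigma(\theta^\top\phi(x)))\phi(x)$, which vanishes only when $\theta^\top\phi(x)=0$.

For a sufficiently large constant $C$, define
$$\eta_R=\frac{\delta^{K+1}}{C\sqrt n}\exp\Bigl\{\Bigl(\frac12-\frac1R-C\delta\Bigr)s\Bigr\},\qquad 0<\delta\le\frac1C,\quad 0\le s\le\min\{\log n,\ \delta^3N-K\}. \tag{4}$$

**Theorem 4.1.** Let $\pi$ be a router and $|f|\le1$.

(a) For every $N$ and $n\ge C$, there is an estimator $\widehat V$ such that, at every instance,
$$\bigl(\mathbb E|\widehat V-V(\pi,f)|^2\bigr)^{1/2}\le(\log n)^C\,n^{-1/\max\{2,R(\pi)\}}.$$

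(b) Suppose $R=R(\pi,x)>2$ for some $x$. For all $\delta,s$ as in (4), there are two instances whose data laws are within total variation distance $1/4$ and whose values $V(\pi,f)$ differ by at least $|\Delta f(x)|\,\eta_R$.

Two choices in (4) are of interest when $R>2$.

- If $N\ge\log^5n$ and $n$ is large, take $\delta=1/\log n$ and $s=\log n$. Then $\eta_R\ge n^{-1/R}(\log n)^{-K-1}/C$, which matches (a).
- Take $\delta$ to be a small constant and $s=\delta^3N-K$. Then, for each large fixed $N$ and all large $n$, we have $\eta_R\ge e^{N/C_R}/\sqrt n$, where $C_R$ also depends on $R$. Exponential growth in $N$ is therefore unavoidable for any estimator.

### 4.2 Confidence Regions for the Performative Stable Point

**Theorem 4.2.** Suppose the instance $P$ satisfies Assumption 2.1.

(a) For every $N$ and $n\ge C$, one can compute $\widetilde\theta$ and $\widehat r$ from the data and the constants in Assumption 2.1 such that, with probability at least $1-1/n$,
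$$\|\widetilde\theta-\theta_{\rm PS}\|\le\widehat r\le(\log n)^C\,n^{-1/\max\{2,R(\pi_{\theta_{\rm PS}})\}}.$$

(b) Fix $\Delta_0>0$. Suppose some $x$ has $R=R(\pi_{\theta_{\rm PS}},x)>2$ and $\|\Delta g(x;\theta_{\rm PS})\|\ge\Delta_0$. For all $\delta,s$ as in (4), there are instances $P_\pm$ within total variation distance $\delta$ of $P$, with contraction factors at most $\rho+C\delta<1$. Their data laws are within total variation distance $1/4$, and their stable points are at least $\eta_R$ apart.

By (b), any region with coverage $1-\alpha$ at both instances has diameter at least $\eta_R$ with probability at least $3/4-2\alpha$. The exponent in (a) is thus locally optimal whenever nondegenerate features approach the supremum in (2).

**Remark 4.3 (Retraining logs).** Suppose the $T$ batches are instead collected by empirical RRM, as in Gao et al. Define $R$ using $\pi^t=\pi_{\theta_{t-1}}$, where $\theta_t$ are the population iterates under $P$. If $\delta\sqrt n\to\infty$, then part (b) holds with $1/4+o(1)$ in place of $1/4$.

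**Corollary 4.4.** Suppose Assumption 2.1 holds, with $N$ arbitrary.

(a) If $R(\pi_{\theta_{\rm PS}})\le\bar R<2$, half of each batch suffices to choose $\Theta_0$ and $c$ so that Theorem 3.2 applies to the other half.

(b) Compute $\widetilde\theta$ from a pilot batch of any size tending to infinity, collected under any router. Then collect $n$ observations under $\pi_{\widetilde\theta}$. Theorem 3.2 applies to the second batch, with
$$\Omega=\operatorname{Cov}_{\mathcal D(\theta_{\rm PS})}\bigl(\nabla\ell(Z;\theta_{\rm PS})\bigr)+o_P(1).$$

The resulting $\Sigma$ in (b) is asymptotically the covariance of Cutler et al. (2024).

## 5 Examples

**The routing experiment.** Gao et al. start from the equal mixture and have $\xi=0.1$. Corollary 3.3 applies to their first batch, with weights of norm at most 9 for every $N$. Importance weights have second moment up to $1.64^N$. This is about 12 at their $N=5$, where importance weighting would also work, and exceeds $10^{13}$ at $N=64$.

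**A biased start.** In the same model, take $d=1$ and $\phi\equiv1$. Let the slow mode have utility 1 and the fast mode utility 0, and take $\tau$ large. The stable point solves $\tau\theta=\mathbb P_\theta(J_1J_2>0)(1-\sigma(\theta))$, so it is bounded below by a positive constant for $N\ge2$. If the only deployment has slow-mode probability $0.2$, then $R>2.5$. By Theorem 4.2(b), no procedure attains even the rate $n^{-2/5}$ uniformly in $N$ near this instance.

**Pooling two deployments.** Let two logged routers have slow-mode probabilities $q$ and $1-q$. We evaluate the best-of-$N$ utility of the equal mixture, which is their arithmetic mean. Here $R=1/(4q(1-q))$. The worst-case rates over $N$, up to logarithms, are as follows.

| $q$ | Either batch alone | Both batches |
|---|---|---|
| $0.2$ | $n^{-0.4}$ | $n^{-0.5}$ |
| $0.1$ | $n^{-0.2}$ | $n^{-0.36}$ |

## 6 Conclusion

For best-of-$N$ routing, harmonic coverage determines how accurately logged deployments locate the stable point. Root-$n$ inference is possible uniformly in $N$ when $R<2$. For nondegenerate losses it is impossible when $R>2$, and one further deployment restores it.

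We have not determined the logarithmic factors for $R\ge2$ or optimized the dependence on $K$. Our hard instances let questions with equal features have different utility distributions, which describes a stream of fresh questions. The upper bounds also hold for a small fixed pool in which identified questions recur, but we claim no lower bound there.

## A Theoretical Details

We use one observation repeatedly. For any function $h$ on $\{0,\dots,J_a\}$, the map $u\mapsto h(Y_a(u))$ is the distribution function of a measure $[h]_a$. This measure has mass $h(i-1)-h(i)$ at the $i$th best utility and mass $h(J_a)$ at $-1$. Hence
$$\|[h]_a\|\le2\sum_y|h(y)|. \tag{5}$$

### A.1 Details of Section 3

**Proof of Theorem 3.1.** The real part of $\zeta_a$ is the Poisson integral of the step function equal to $H^c_a/\pi^t_a$ on $I_t$. Thus $\xi\le\operatorname{Re}\zeta_a\le1/\xi$, and $1/\zeta_a$ is bounded and analytic in the disc. The definition of the harmonic mean gives $\zeta_a(0)=1$.

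For bounded $f$, the map $z\mapsto\int f\,d\mu_{\lambda/\zeta(z)}$ is a polynomial in the functions $1/\zeta_a(z)$. It is bounded and analytic, so its value at $0$ is its boundary average. By (3),
$$\sum_t\mathbb E_{\pi^t}[W_t\mid X=x,Q]=\operatorname{Re}\int\mu_{\lambda/\zeta(\omega)}\,d\omega=\mu_\lambda .$$

On $I_t$ we have $\operatorname{Re}(1/r_a)=H^c_a/\lambda_a\ge1/\bar R$ and $|r_a|\ge\xi/|\zeta_a|$. Since $1-|1-r|^2=|r|^2(2\operatorname{Re}(1/r)-1)$,
$$1-|1-r_a|\ge\Bigl(\frac1{\bar R}-\frac12\Bigr)\frac{\xi^2}{|\zeta_a|^2}.$$
Apply (5) to the $i$th derivative of $(1-r_a)^y$ in $r_a$. The resulting norm is at most $2\,i!\,(1-|1-r_a|)^{-i-1}$. Also $|\partial r_a/\partial\lambda_a|\le\xi^{-2}$. Therefore $\widehat\mu_{r(\omega)}$ and its first two derivatives in $\lambda$ have norm at most $C\prod_a(1+|\zeta_a(\omega)|)^6$.

By M. Riesz's theorem, harmonic conjugation is bounded on $L^q$ of the circle for $1<q<\infty$. So $\zeta_a$ has $L^{6K}$ norm at most $C$, and Hölder's inequality completes the proof. ∎

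**Lemma A.1.** Under Assumption 2.1(a,b), the function $S(\tilde\theta,\theta)-\tau\theta$ and its first two derivatives are bounded by a constant independent of $\tau$, $N$ and the instance. Moreover,
$$\nabla G(\theta)=-(\partial_2S)^{-1}\partial_1S\quad\text{at }(\theta,G(\theta)),\qquad\partial_2S\succeq\tau I_d. \tag{6}$$
If Assumption 2.1(c) also holds, then with $\gamma=\tau(1-\rho)$,
$$\gamma\|\theta-\theta_{\rm PS}\|\le\|S(\theta)\|\le C\|\theta-\theta_{\rm PS}\|. \tag{7}$$

*Proof.* Apply Theorem 3.1 with $T=1$, $\pi^1=\pi$ and $\bar R=1$. It bounds the first two derivatives of $\mu_\lambda$ at $\lambda=\pi(x)$ for every router $\pi$. The chain rule gives the first claim and the upper bound in (7). Convexity and the implicit function theorem give (6). Finally, strong convexity and contraction give
$$\|S(\theta)\|\ge\tau\|\theta-G(\theta)\|\ge\tau(1-\rho)\|\theta-\theta_{\rm PS}\|.\qquad∎$$

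**Proof of Theorem 3.2.** By Theorem 3.1, $\widehat S$ is unbiased for $S$. On $\Theta_0^2$, each $F_t$ and its first two derivatives are bounded by $C$. The maximal inequality for bounded Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
$$\mathbb E\sup_{\Theta_0^2}\bigl(\|\widehat S-S\|+\|\nabla\widehat S-\nabla S\|\bigr)\le Cn^{-1/2}. \tag{8}$$
Since $\|\widehat S(\widehat\theta)\|\le\|\widehat S(\theta_{\rm PS})\|$, inequality (7) yields $\gamma\|\widehat\theta-\theta_{\rm PS}\|\le2\sup\|\widehat S-S\|=O_P(n^{-1/2})$.

By (7), the singular values of $\nabla S(\theta_{\rm PS})$ are at least $\gamma$. With probability tending to one, $\widehat\theta$ is interior and $\nabla\widehat S(\widehat\theta)$ is invertible. The first-order condition then forces $\widehat S(\widehat\theta)=0$. Taylor expansion gives
$$\widehat\theta-\theta_{\rm PS}=-\nabla S(\theta_{\rm PS})^{-1}\widehat S(\theta_{\rm PS})+O_P(n^{-1}).$$
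The summands of $\widehat S(\theta_{\rm PS})$ are independent and bounded by $C$, so Lindeberg's theorem applies. They are also Lipschitz in $\theta$, so $\widehat\Sigma-\Sigma\to0$ in probability. Slutsky's lemma finishes the proof. ∎

**Proof of Corollary 3.3.** The ratios $r_a=2\pi_{\theta,a}$ are at most $2(1-\xi)<2$, and at most one exceeds 1. Summing the geometric masses bounds the norm in mode $a$ by $\max\{1,r_a/(2-r_a)\}$.

Let $\widehat G(\tilde\theta)$ minimize $\|\widehat S(\tilde\theta,\cdot)\|$ over $\Theta_0$. Strong convexity gives $\tau\|\widehat G-G\|\le2\sup\|\widehat S-S\|$ on $\Theta_0$. Put $\widehat\theta_0=\theta_0$ and $\widehat\theta_{t+1}=\widehat G(\widehat\theta_t)$. Contraction gives $\sup_t\|\widehat\theta_t-\theta_t\|\le2\gamma^{-1}\sup\|\widehat S-S\|$, and (8) applies. ∎

### A.2 Preparation Lemmas for Section 4

Fix an integer $m\ge0$, and let $\beta(dp)=(m+1)(1-p)^m\,dp$ on $[0,1]$. Define
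$$\psi_k(p)=\frac1{k!}\frac{d^k}{dp^k}\bigl[p^k(1-p)^{k+m}\bigr],\qquad\varphi_k(p)=\frac{\psi_k(p)}{(1-p)^m},\qquad e_k(j)=\prod_{i=0}^{k-1}\frac{j-i}{j+m+2+i}.$$
We set $e_k(j)=0$ whenever $j<k$, including negative $j$. The $\varphi_k$ are shifted Jacobi polynomials. They are orthogonal under $\beta$, with $\varphi_k(0)=1$ and $\int\varphi_k^2\,d\beta=(m+1)/(2k+m+1)\le1$ (Szegő, 1975, Section 4.3).

For vectors write $e_k(J)=\prod_ae_{k_a}(J_a)$. For a probability vector $\pi$, put
$$B_k(\pi)=\mathbb E_\pi[e_k(J-m)],\qquad J\sim\text{Multinomial}(N,\pi),$$
where $m$ is subtracted from each coordinate. Roughly, the $k$th polynomial coefficient contributes $B_k(\pi)$ to the target, and batch $t$ measures it with effective sample size $nB_k(\pi^t)$.

**Lemma A.2.** Let $j,k\ge0$ be integers.

(a) We have
$$\int(1-p)^j\varphi_k\,d\beta=\frac{m+1}{j+m+1}e_k(j),\qquad(1-p)^{j+m}=\sum_{k\le j}\frac{2k+m+1}{j+m+1}e_k(j)\psi_k(p).$$

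(b) Let $p\sim\beta$, $Y\mid p\sim\mathrm{Bin}(j,p)$, and $\bar\varphi_{k,j}(Y)=\mathbb E[\varphi_k(p)\mid Y]$. Then $\mathbb E[\bar\varphi_{k,j}(Y)\mid p]=e_k(j)\varphi_k(p)$ and $\mathbb E[\bar\varphi_{k,j}(Y)^2]\le e_k(j)$.

(c) There is a function $h_{k,j}$ such that, for all $p$,
$$\mathbb E\,h_{k,j}(\mathrm{Bin}(j+m,p))=e_k(j)\psi_k(p),\qquad\sum_y|h_{k,j}(y)|\le\frac{j+m+1}{m+1}\sqrt{e_k(j)}.$$

(d) The measure with distribution function $u\mapsto\psi_k(p_a(u))$ has norm at most $2k+3$.

*Proof.* (a) After $k$ integrations by parts, the integral equals $(m+1)\binom jk\int_0^1p^k(1-p)^{j+m}dp$. Evaluating it gives the first identity. The second is the orthogonal expansion of $(1-p)^j$, multiplied by $(1-p)^m$.

(b) The operator $\varphi\mapsto\mathbb E[\mathbb E[\varphi(p)\mid Y]\mid p]$ is self-adjoint on $L^2(\beta)$. The beta posterior gives
$$\mathbb E[p^k\mid Y]=\prod_{i<k}\frac{Y+1+i}{j+m+2+i}.$$
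Hence the operator sends $p^k$ to $e_k(j)p^k$ plus terms of lower degree. It follows that $\varphi_k$ is an eigenfunction with eigenvalue $e_k(j)$. Then $\mathbb E\bar\varphi_{k,j}^2=e_k(j)\int\varphi_k^2\,d\beta$.

(c) Set $h_{k,j}(y)=\bar\varphi_{k,j}(y)\binom jy/\binom{j+m}y$ for $y\le j$, and zero otherwise. The expectation follows from (b). For $Y$ as in (b),
$$\binom jy\Big/\binom{j+m}y=\frac{j+m+1}{m+1}\,\mathbb P(Y=y).$$
Cauchy–Schwarz gives the bound.

(d) Szegő's Theorem 7.2 states that for a monotone weight $w$ on an interval and a corresponding orthogonal polynomial $\varphi$, the function $\sqrt w\,|\varphi|$ is largest at the endpoint where $w$ is largest. Thus $|\psi_k|\le1$. The derivative $\psi_k'$ vanishes identically or has at most $k$ zeros in $(0,1)$. So $\psi_k$ has variation at most $2(k+1)$. The atom at $-1$ adds at most 1. ∎

The next two lemmas compare $B_k$ across routers. The first is accurate for large $N$. The second holds for all $N$ and loses a power of $N$.

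**Lemma A.3.** Let $\delta\le1/C$, $\delta^3N\ge1$, $m=\lceil\delta N\rceil$ and $|k|\le\delta^2N$. For a probability vector $\pi\ge\xi$, put $\Lambda_k(\pi)=\delta\sum_ak_a/\pi_a$. Then both $\mathbb E_\pi e_k(J)$ and $B_k(\pi)$ lie between
$$\tfrac12e^{-(1+C\delta)\Lambda_k(\pi)}\qquad\text{and}\qquad Ce^{-(1-C\delta)\Lambda_k(\pi)}.$$

*Proof.* By Hoeffding's inequality, $\max_a|J_a-N\pi_a|\le\delta N$ outside an event of probability at most $2Ke^{-2\delta^2N}$. This probability is at most $1/2$. It is also at most $2Ke^{-\Lambda_k(\pi)}$, because $\Lambda_k(\pi)\le\delta^3N/\xi$.

Outside that event, for $j\in\{J_a,J_a-m\}$ and $i<k_a$,
$$-\log\frac{j-i}{j+m+2+i}=\log\Bigl(1+\frac{m+2+2i}{j-i}\Bigr)=\frac\delta{\pi_a}(1+O(\delta)).$$
Sum over $i$ and $a$. On the exceptional event use $0\le e_k\le1$. ∎

**Lemma A.4.** Let $m=0$. Let $\pi,\pi^1,\dots,\pi^T$ be positive probability vectors with $\sum_tc_t\pi_a/\pi^t_a\le R$ for all $a$, where $c$ is a probability vector and $R\ge1$. Then for every $k$ and $N$,
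$$B_k(\pi)\le(2N+1)^{4K}\max_tB_k(\pi^t)^{1/R}.$$

*Proof.* Both sides vanish if $|k|>N$. Otherwise put $k_0=N-|k|$ and $\kappa_i=k_i/N$ for $0\le i\le K$.

*Step 1: a variational formula.* By Lemma A.2(a) and integration by parts,
$$\mathbb E_\pi\prod_a\frac{e_{k_a}(J_a)}{J_a+1}=\int(1-\pi\cdot p)^N\prod_a\varphi_{k_a}(p_a)\,dp=\binom N{k_0,\dots,k_K}\int\prod_{i=0}^Kf_i(p)^{k_i}\,dp.$$
The integrals are over $[0,1]^K$. With $w_a=1/\pi_a$, the factors are $f_0=1-\sum_ap_a/w_a$ and $f_a=p_a(1-p_a)/w_a$.

On the convex set $\mathcal W=\{w>0:\sum_a1/w_a\le1\}$, define the continuous function
$$I(w)=\min_{p\in[0,1]^K}\sum_{i=0}^K\kappa_i\log\frac{\kappa_i}{f_i(p)}.$$
The last integrand is a nonnegative polynomial of degree at most $2N$ in each variable. Expanding it in Legendre polynomials, which are bounded by 1, shows that its maximum is at most $(2N+1)^{2K}$ times its integral. The multinomial coefficient lies between $(N+1)^{-K}\prod_i\kappa_i^{-k_i}$ and $\prod_i\kappa_i^{-k_i}$. Hence
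$$(2N+1)^{-3K}e^{-NI(1/\pi)}\le B_k(\pi)\le(2N+1)^Ke^{-NI(1/\pi)}.$$
It therefore suffices to prove
$$\sum_tc_tI(1/\pi^t)\le R\,I(1/\pi). \tag{9}$$

We prove (9) for every probability vector $\kappa$, and may assume all $\kappa_i>0$. Indeed, let $\kappa^\varepsilon$ be the mixture of $\kappa$ with the uniform vector, with weight $\varepsilon$ on the latter. Then $\prod_if_i^{\kappa^\varepsilon_i}\le(\prod_if_i^{\kappa_i})^{1-\varepsilon}$, and the left side converges to $\prod_if_i^{\kappa_i}$ on the open cube. So $I$ converges as $\varepsilon\to0$.

*Step 2: $I$ is concave on $\mathcal W$.* Fix $w\in\mathcal W$ and a minimizer $p$, which is interior. Put
$$q_a=\frac{p_a}{w_a},\qquad q_0=1-\sum_aq_a,\qquad v_a=\frac{p_a}{1-p_a},\qquad z=\frac{\kappa_0}{q_0}.$$
Stationarity gives
$$zq_a=\kappa_a(1-v_a), \tag{10}$$
so $0<v_a<1$.

Let $b_a=w_a/v_a$. At $w'\in\mathcal W$, use the trial point $p'_a=w'_a/(w'_a+b_a)$. This gives $I(w')\le\Phi(w')$, with equality at $w$, where
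$$\Phi(w')=\text{const}-\kappa_0\log\Bigl(1-\sum_a\frac1{w'_a+b_a}\Bigr)+2\sum_a\kappa_a\log(w'_a+b_a).$$
Using $1/(w_a+b_a)=q_a$ and (10), we find
$$\partial_a\Phi(w)=\frac{\kappa_av_a}{w_a},\qquad h^\top\nabla^2\Phi(w)h=\frac z{q_0}\Bigl(\sum_aq_a^2h_a\Bigr)^2-2\sum_a\kappa_av_aq_a^2h_a^2 .$$
The Hessian is negative definite by Cauchy–Schwarz, because
$$z\sum_a\frac{q_a^2}{\kappa_av_a}=\sum_a\frac{1-2p_a}{w_a}\le2q_0-1<2q_0 .$$

Suppose $I$ fell below one of its chords. Then $I$ minus the chord would have an interior minimum on that segment. The corresponding $\Phi$ minus the chord would have a minimum at the same point, which is impossible. So $I$ is concave. Concavity and $I\le\Phi$ give
$$I(w')\le I(w)+\sum_a\kappa_av_a\Bigl(\frac{w'_a}{w_a}-1\Bigr). \tag{11}$$

*Step 3: a bound on the slope.* Now take $w=1/\pi$ and $\bar v=\sum_a\kappa_av_a$. Summing (10) and adding $zq_0=\kappa_0$ gives $z=1-\bar v$. Since $\sum_a\pi_a=1$, we also have
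$$z=\sum_a\frac{zq_a}{p_a}=\sum_a\frac{\kappa_a}{v_a}-\bar v.$$
So the numbers $\kappa_a/v_a$ sum to 1. Jensen's inequality then gives $\sum_a\kappa_av_a^{2j-1}\ge\bar v^{\,j}$ for $j\ge1$. By (10),
$$I(w)=\log(1-\bar v)+\sum_a\kappa_a\log\frac{1+v_a}{1-v_a}\ge\sum_{j\ge1}\Bigl(\frac2{2j-1}-\frac1j\Bigr)\bar v^{\,j}\ge\bar v .$$
Averaging (11) over $w'=1/\pi^t$ bounds the left side of (9) by $I(w)+(R-1)\bar v\le R\,I(w)$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1(a).** Put $R=\max\{2,R(\pi)\}$ and $\delta=1/\log n$. Choose $m$ and an index set $\mathcal K$ as follows.

- If $N<\log^5n$, take $m=0$ and $\mathcal K=\{k:|k|\le N\}$.
- Otherwise take $m=\lceil\delta N\rceil$ and $\mathcal K=\{k:|k|\le\log^3n\}$.

In both cases $|\mathcal K|$ and $\Gamma=(N+1)/(m+1)$ are at most $(\log n)^C$. We suppress the dependence of the routers on $X$ and write $B^*_k=\max_tB_k(\pi^t)$.

*Step 1: comparison.* For $k\in\mathcal K$,
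$$B_k(\pi)\le(\log n)^C(B^*_k)^b,\qquad b=\frac1R-\frac C{\log n}\in(0,1/2]. \tag{12}$$
For $m=0$, this follows from Lemma A.4. Otherwise it follows from Lemma A.3, because (2) gives $\min_t\Lambda_k(\pi^t)\le R\Lambda_k(\pi)$.

*Step 2: expansion of the target.* Let $\Psi_k$ be the measure with distribution function $\prod_a\psi_{k_a}(p_a(u_a))$. By Lemma A.2(d), $\|\Psi_k\|\le\prod_a(2k_a+3)$. Given $J$ and the question, $M$ has distribution function $\prod_a(1-p_a(u_a))^{J_a}$. Lemma A.2(a) therefore gives
$$\mu_\pi=\sum_kD_k\Psi_k+\mu',\qquad D_k=\mathbb E_\pi\prod_a\frac{2k_a+m+1}{J_a+1}e_{k_a}(J_a-m).$$
Here $0\le D_k\le2^KB_k(\pi)$. The remainder satisfies $\|\mu'\|=\mathbb P_\pi(\min_aJ_a<m)\le C/n$ by Hoeffding's inequality.

If $m=0$, the terms outside $\mathcal K$ vanish. Otherwise each factor of $e_k(J-m)$ is at most $1-m/N$, so $B_k(\pi)\le e^{-\delta|k|}$. The terms outside $\mathcal K$ then have total norm at most $C\delta^{-2K}e^{-(\log n)^2/2}\le C/n$.

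*Step 3: the estimator.* For one observation, let $\widehat\Psi_k$ be the product over $a$ of the measures $[h_{k_a,J_a-m}]_a$. Set it to zero if some $J_a<m$. Given $J$ and the question, the counts $Y_a(u_a)$ are independent binomials. By Lemma A.2(c) and (5),
$$\mathbb E_{\pi^t}[\widehat\Psi_k\mid X,Q]=B_k(\pi^t)\Psi_k,\qquad\mathbb E_{\pi^t}[\|\widehat\Psi_k\|^2\mid X,Q]\le(2\Gamma)^{2K}B_k(\pi^t).$$

Let $E_{k,t}$ be the set of $x$ for which $B^*_k\ge1/n$ and $t$ is the first index attaining $B^*_k$. Let $\widehat V_{k,t}$ be the average over batch $t$ of
$$\mathbf 1\{X\in E_{k,t}\}\,\frac{D_k}{B^*_k}\int f(X,u)\,\widehat\Psi_k(du).$$
Set $\widehat V=\sum_{k\in\mathcal K}\sum_t\widehat V_{k,t}$.

For each $k\in\mathcal K$, bias arises only where $B^*_k<1/n$. By (12), it is at most $(\log n)^Cn^{-b}$. On $E_{k,t}$, we have $D_k^2/B^*_k\le(\log n)^Cn^{1-2b}$, so $\operatorname{Var}\widehat V_{k,t}\le(\log n)^Cn^{-2b}$. Sum the biases and standard deviations, and use $n^{-b}=e^Cn^{-1/R}$. ∎

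**Proof of Theorem 4.1(b).** All routers are evaluated at $x$. Take $m=\lceil\delta N\rceil$.

*Step 1: a coefficient that every deployment measures poorly.* By the minimax theorem, some probability vector $y$ satisfies $\sum_ay_a\pi_a/\pi^t_a\ge R$ for all $t$. Put
$$k_a=\Bigl\lfloor\frac{s\,y_a\pi_a}{\delta R}\Bigr\rfloor+1 .$$
Then $|k|\le(s+K)/\delta\le\delta^2N$. Also $\Lambda_k(\pi^t)\ge s$ for all $t$, and $\Lambda_k(\pi)\le s/R+K\delta/\xi$. Lemma A.3 gives
$$\mathbb E_{\pi^t}e_k(J)\le Ce^{-(1-C\delta)s},\qquad\mathbb E_\pi e_k(J)\ge C^{-1}e^{-(1+C\delta)s/R}. \tag{13}$$
Moving a router by $O(\delta)$ multiplies $\Lambda_k$ by $1+O(\delta)$. So (13) also holds for such nearby routers, with a larger $C$.

*Step 2: the instances.* Let $\nu=\prod_a\varphi_{k_a}(p_a)\,\beta(dp_a)$. Every $k_a\ge1$, so $\nu$ has total mass zero. By Cauchy–Schwarz, $\|\nu\|\le1$. Its positive and negative parts $\nu^\pm$ thus have a common mass $\ell_\nu\le1/2$. For $0<\varepsilon\le1$, define the probability measures
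$$\nu_\pm=(1-\varepsilon\ell_\nu)\beta^{\otimes K}+\varepsilon\nu^\pm .$$
They satisfy $\nu_\pm\ge\beta^{\otimes K}/2$ and $\nu_+-\nu_-=\varepsilon\nu$.

Under $\widetilde P_\pm$, let $X=x$, draw $p\sim\nu_\pm$, and put $Q_a=\mathrm{Bernoulli}(p_a)$. For any base instance $P$, set
$$P_\pm=(1-\delta)P+\delta\widetilde P_\pm .$$

*Step 3: indistinguishability.* Consider one observation under $\pi^t$. Take as reference its law when $X=x$ and $p\sim\beta^{\otimes K}$. Relative to this reference, its laws under $\widetilde P_\pm$ have densities at least $1/2$. The densities differ by $\varepsilon\prod_a\bar\varphi_{k_a,J_a}(Y_a(0))$. By Lemma A.2(b), their $\chi^2$ divergence is at most $2\varepsilon^2\mathbb E_{\pi^t}e_k(J)$.

The Kullback–Leibler divergence is at most the $\chi^2$ divergence, and mixing with $P$ cannot increase it. By (13), the divergence between the full data laws is at most $Cn\varepsilon^2e^{-(1-C\delta)s}$. Choose
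$$\varepsilon=\frac{e^{(1-C\delta)s/2}}{\sqrt{8Cn}},$$
which is at most 1 because $s\le\log n$. Pinsker's inequality bounds the total variation distance by $1/4$.

*Step 4: separation.* Given $J_a\ge1$ and $p_a$, the variable $M_a$ equals 0 with probability $(1-p_a)^{J_a}$ and equals 1 otherwise. Integrate this law against $\varphi_{k_a}\,d\beta$. By Lemma A.2(a), the result has mass $\frac{m+1}{J_a+m+1}e_{k_a}(J_a)$ at 0 and the opposite mass at 1. If $J_a=0$, the result is zero, and so is $e_{k_a}(0)$. Hence
$$V_+(\pi,f)-V_-(\pi,f)=\delta\varepsilon\,\Delta f(x)\;\mathbb E_\pi\Bigl[e_k(J)\prod_a\frac{m+1}{J_a+m+1}\Bigr]. \tag{14}$$
The product is at least $(\delta/2)^K$. Substituting (13) and the value of $\varepsilon$ gives the claim. ∎

**Proof of Theorem 4.2(a).** Take a $1/n$-net $\mathcal G$ of $\mathcal B(0,L/\tau)$ with at most $(Cn)^d$ points. Split each batch into $\lceil C\log n\rceil$ equal blocks, discarding any remainder. For each $\theta\in\mathcal G$, estimate each coordinate of $S(\theta)$ on every block by Theorem 4.1(a), and take the median. Call the result $\widetilde S(\theta)$.

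Apply Chebyshev's inequality within blocks, Hoeffding's inequality across blocks, and a union bound. With probability at least $1-1/n$,
$$\|\widetilde S(\theta)-S(\theta)\|\le\epsilon(\theta):=(\log n)^Cn^{-1/\max\{2,R(\pi_\theta)\}}\qquad\text{for all }\theta\in\mathcal G .$$

Let $\widetilde\theta$ minimize $\|\widetilde S(\theta)\|+\epsilon(\theta)$ over $\mathcal G$, and let $\gamma\widehat r$ be the minimum. Let $\theta'$ be the net point nearest to $\theta_{\rm PS}$. By (7),
$$\gamma\|\widetilde\theta-\theta_{\rm PS}\|\le\|S(\widetilde\theta)\|\le\gamma\widehat r\le\|S(\theta')\|+2\epsilon(\theta')\le C/n+2\epsilon(\theta').$$
Finally $R(\pi_\theta)$ is Lipschitz in $\theta$, so $\epsilon(\theta')\le C\epsilon(\theta_{\rm PS})$. ∎

**Proof of Theorem 4.2(b).** Build $P_\pm$ as above, with base instance $P$ and $\pi=\pi_{\theta_{\rm PS}}$. The function $S$ is affine in the instance. By Lemma A.1, $S_\pm-S$ and its first derivatives are $O(\delta)$. Strong convexity gives $\|G_\pm-G\|\le C\delta$, and (6) then gives $\|\nabla G_\pm-\nabla G\|\le C\delta$. So $G_\pm$ are contractions with factor $\rho+C\delta$, and their fixed points $\theta_\pm$ are within $C\delta$ of $\theta_{\rm PS}$.

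It follows that (13) holds with $\pi_{\theta_-}$ as the target, and that $\|\Delta g(x;\theta_-)\|\ge\Delta_0/2$. Since $S_-(\theta_-)=0$, inequality (7) gives
$$C\|\theta_+-\theta_-\|\ge\|S_+(\theta_-)\|=\|S_+(\theta_-)-S_-(\theta_-)\| .$$
Apply (14) with the router $\pi_{\theta_-}$ and $f=g(\cdot;\theta_-)$. After enlarging the constant in (4), we obtain $\|\theta_+-\theta_-\|\ge\eta_R$. ∎

**Proof of Remark 4.3.** Under $P_\pm$, strong convexity and boundedness of $g$ give $\|\widehat\theta_{t+1}-G_\pm(\widehat\theta_t)\|=O_P(n^{-1/2})$ for the empirical RRM iterates. Also $\|G_\pm-G\|\le C\delta$. So with probability $1-o(1)$, each deployed router is within $C\delta$ of its $\pi^t$.

Modify the scheme to deploy $\pi^t$ whenever this fails. That changes each data law by $o(1)$. In the modified scheme, the first bound in (13) holds for every history. The chain rule for the Kullback–Leibler divergence then gives Step 3 above. ∎

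**Proof of Corollary 4.4.** Since $R\le1/\xi$, Theorem 4.2(a) makes the pilot $\widetilde\theta$ consistent, uniformly in $N$. Condition on the pilot data, and take $\Theta_0=\mathcal B(\widetilde\theta,\varrho)$. On this ball, $\pi_\theta\le(1+L\varrho/\xi)\pi_{\widetilde\theta}$.

For (a), choose $c(x)$ measurably to attain $R(\pi_{\widetilde\theta},x)$. We have $R(\pi_{\widetilde\theta})\le\bar R+o_P(1)$. For small fixed $\varrho$, the two conditions of Theorem 3.2 hold with probability tending to one, with $(\bar R+2)/2$ in place of $\bar R$.

For (b), take $\varrho=\xi/(2L)$, so all ratios are at most $3/2$. The measure $W_1(Z;\pi_{\widetilde\theta}(X))$ is the point mass at $M$. By Theorem 3.1,
$$\|F_1(Z;\theta_{\rm PS},\theta_{\rm PS})-g(X,M;\theta_{\rm PS})\|\le C\|\widetilde\theta-\theta_{\rm PS}\| .$$
The same bound holds for the total variation distance between the laws of $(X,M)$ under $\pi_{\widetilde\theta}$ and $\pi_{\theta_{\rm PS}}$. This gives the stated form of $\Omega$. ∎
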